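# The Optimal Size of Temporally Abstract Partial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with options must carry some model of what they do. With $S$ states, $A$ actions and $K$ options, a one-step model has up to $S^2A$ entries and a full option model has $SK$ rows. Khetarpal et al. (2021) proposed option models that are defined only at some states, but left open whether a small and sufficient model of this kind exists. We show that one exists in every MDP, once it is paired with a sparse one-step model. Our model is built before the reward is known and supports $\varepsilon$-optimal planning with $\tilde O(S\sqrt{AKh}/\varepsilon)$ entries, plus a term that depends only logarithmically on $K$. Here $h$ is the horizon counted in options, and the number of primitive steps plays no role. We prove that the leading term is optimal among all representations, up to logarithms. We also show that affordances are polynomially simpler than dynamics. For a fixed number of actions, the table of how well each state can reach each other state takes $\tilde\Theta(S^{3/2})$ bits to store to constant accuracy, and $\tilde\Theta(S^{3/2})$ option executions to learn in mean square.

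## 1 Introduction

An agent that acts over long stretches of time cannot remember every consequence of everything it might do. Model-based reinforcement learning with options (Sutton et al., 1999) offers two things it could remember. A *one-step model* serves all options at once, but it can have $S^2A$ entries, and thinning it by sampling creates errors that grow with the horizon. An *option model* is insensitive to how long an option runs, but it has a row for each of the $SK$ state-option pairs. With one option per subgoal and a long horizon, both are quadratic in the number of states.

Khetarpal et al. (2021) proposed a way out, inspired by affordances (Gibson, 1977): model each option only at selected states. They bound the resulting loss in terms of the number of selected pairs and the accuracy of a given set of intents. Both quantities are inputs to their analysis. The question behind the proposal therefore remains: *does a small model that suffices for planning exist, and how small can it be?*

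We answer this question without assumptions on the dynamics. The starting point is that every transition distribution splits into a few likely outcomes, which can be stored, and a diffuse remainder, which must be sampled. Sampling errors accumulate only along trajectories that use diffuse transitions many times. Such trajectories soon visit a sparse set of states, which we call *anchors*. At an anchor, a stored option model jumps to the end of the option, and the error stops growing.

**Key Contributions.** We define anchored partial models (Sec. 3). We prove that $O(N)$ outcomes per action and $\tilde O(S/N)$ anchors per option predict as accurately, up to logarithms, as $N$ executions of every option from every state (Sec. 4.1). We derive a planning loss bound (Sec. 4.2) and a matching lower bound for arbitrary representations (Sec. 4.3). Finally, we determine how much information affordances contain and how much data is needed to learn them (Sec. 5).

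## 2 Background

We consider an MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$, discount $\gamma\in(0,1)$ and reward $r:\mathcal S\times\mathcal A\to[0,1]$. Values are multiplied by $1-\gamma$, so they lie in $[0,1]$. We view discounting as a *clock* that rings with probability $1-\gamma$ at each step. The value of a policy is then the expected reward of the pair at which the clock rings. The notation $\tilde O$ hides logarithmic factors, and $\mu f$ is the mean of $f$ under $\mu$.

**Options.** We are given $K$ Markov options. Each has a policy $\pi_o(a|x)$ and a termination probability $\beta_o(y)$, and is available everywhere. The set of *outcomes* is
$$\mathcal Z=\{\bar y:y\in\mathcal S\}\sqcup(\mathcal S\times\mathcal A).$$
The outcome $\bar y$ means that the option terminated at $y$, and $(x,a)$ means that the clock rang at $(x,a)$. Option $o$ defines a Markov chain $(X_t)$ on $\mathcal S\sqcup\mathcal Z$. From $x$, it draws $a\sim\pi_o(\cdot|x)$ and moves to $(x,a)$ with probability $1-\gamma$. Otherwise it draws $y\sim P(\cdot|x,a)$, and moves to $\bar y$ with probability $\beta_o(y)$ and to $y$ with the remaining probability.

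**Option Models.** Let $\mu_{s,o}$ be the law of the outcome of $o$ started at $s$. This is a reward-independent option model in the sense of Yao et al. (2014). For $W:\mathcal S\to\mathbb R$, let $[W]$ be the function on $\mathcal Z$ equal to $W(y)$ at $\bar y$ and to $r(x,a)$ at $(x,a)$. The optimal values over options satisfy
$$Q^*(s,o)=\mu_{s,o}[V^*],\qquad V^*(s)=\max_oQ^*(s,o).$$
The *abstract horizon* $h$ is defined by $1/h=\min_{s,o}\mu_{s,o}(\mathcal S\times\mathcal A)$. Thus $1-1/h$ is the maximum expected option discount used by Khetarpal et al. (2021). When options are long, $h$ can be constant while $1/(1-\gamma)$ is arbitrarily large.

**Model Size.** A model is built from $P$, $\gamma$ and the options, without the reward. A planner then receives the model, $\gamma$, the options and a reward, but not $P$. The size of a model is its number of stored nonzero entries. Lower bounds are stated in bits.

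## 3 Anchored Partial Models

Fix $\delta\in(0,1)$, put $\ell=\log(50S^3A^2K/\delta)$, and fix an integer $N$ with $64\ell\le N\le S$.

### 3.1 A Sparse One-Step Model

Let $p=P(\cdot|x,a)$. If $p$ has more than $N$ outcomes, continuity gives a threshold $\tau=\tau_{x,a}>0$ with $\sum_y\min\{p(y)/\tau,1\}=N$. In that case put $w_{x,a}=\min\{p,\tau\}/(N\tau)$. Otherwise put $\tau=0$ and let $w_{x,a}$ be uniform. In both cases $w_{x,a}$ is a probability distribution and
$$p=(p-\tau)_++N\tau\,w_{x,a},\qquad \max_y w_{x,a}(y)\le 1/N.$$

**Definition 1** (Sparse Kernel): *For each pair $(x,a)$, draw $Y_1,\dots,Y_N$ independently from $w_{x,a}$ and set*
$$\hat P(\cdot|x,a)=(p-\tau)_++\tau\sum_{k=1}^N\delta_{Y_k}.$$

Each row of $\hat P$ has at most $2N$ outcomes. The kernel does not depend on the options.

### 3.2 Option Anchors

For a fixed option $o$, write $\theta_{x,a}=\gamma\,\pi_o(a|x)\,\tau_{x,a}$. This is the probability that a step from $x$ uses one particular sample of the row $(x,a)$. Anchors have two jobs. They must catch diffuse transitions, and they must prevent any one sample from being used too often.

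**Lemma 1.**

1. *If $32\ell\le m\le N/2$, there is a set $L_0\subseteq\mathcal S$ with $|L_0|\le4mS/N$ and $w_{x,a}(L_0)\ge m/N$ for all $(x,a)$.*
2. *Take $m=32\ell$. For each option $o$ there is a set $L_o\supseteq L_0$ with $|L_o|\le130\,\ell S/N$ such that*
$$\theta_{x,a}\,G(x,x)\le 8/N\qquad\text{for all }x\notin L_o\text{ and all }a.$$
*Here $G(s,x)$ is the expected number of visits to $x$, starting from $s$, before the chain of $o$ reaches $L_o\cup\mathcal Z$.*

The proof is in Appendix A.1. It finds these sets with $\mathrm{poly}(S,A,K,\log\frac1{1-\gamma})$ arithmetic operations in expectation. We fix them before drawing $\hat P$.

**Definition 2** (Anchored Partial Model): *Fix a positive integer $b\le N$. The model consists of $\hat P$ and, for each option $o$ and anchor $x\in L_o$, the empirical law $\nu_{x,o}$ of $b$ independent draws from $\mu_{x,o}$. Its prediction $\hat\mu_{s,o}$ is the law of the following experiment. Run $o$ from $s$ under $\hat P$ until the first time $T\ge0$ with $X_T\in L_o\cup\mathcal Z$. If $X_T$ is an outcome, return it. Otherwise return a draw from $\nu_{X_T,o}$.*

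The size of this model is at most
$$2SAN+130\,\ell\,SKb/N.\tag{1}$$
As in Khetarpal et al. (2021), option models are stored for only a small set of state-option pairs. Here the sparse kernel supplies predictions for the other pairs, so the planner keeps all of its choices.

## 4 Theoretical Analysis

We first bound the prediction error (Sec. 4.1), then the planning loss (Sec. 4.2), and then show that no representation does better (Sec. 4.3). Throughout, $\Delta=30\,\ell/\sqrt N$.

### 4.1 Prediction Error Bound

Write $\mathbb E_s$ and $\hat{\mathbb E}_s$ for expectations over the chain of an option under $P$ and $\hat P$.

**Theorem 1** (Prediction Error Bound). *Fix an option $o$ and a function $F:L_o\cup\mathcal Z\to[0,1]$. With probability at least $1-\delta/(5K)$ over $\hat P$, every state $s$ satisfies*
$$\big|\hat{\mathbb E}_sF(X_T)-\mathbb E_sF(X_T)\big|\le2\Delta\sqrt{\operatorname{Var}_sF(X_T)}+3\Delta^2 .$$

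The proof is in Appendix A.2. Up to logarithms, this is Bernstein's inequality for $N$ independent runs from $s$. However, $\hat P$ contains only $N$ one-step samples per row, and they are shared by all options and starting states. The bound involves neither $\gamma$ nor the duration of the option.

### 4.2 Planning Loss Bound

Let $\hat Q$ be the optimal option-value function of $\hat\mu$, and let $\hat\pi$ be greedy for it.

**Theorem 2** (Planning Loss Bound). *Put $\varepsilon_1=\sqrt{8h\ell/b}$ and $\varepsilon_2=\Delta\sqrt{28h}$, and suppose that both are at most $1/2$. For each reward function, with probability at least $1-\delta$,*
$$\|\hat Q-Q^*\|_\infty\le\varepsilon_1+\varepsilon_2,\qquad \|V^*-V^{\hat\pi}\|_\infty\le2\varepsilon_1+4h\varepsilon_2 .$$

**Corollary 1.** *For every MDP, every set of $K$ options and every $\varepsilon\in(0,1)$, there is a random reward-independent model of size*
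$$O\!\left(\frac{\ell\,S\sqrt{AKh}}{\varepsilon}+\frac{\ell^2SA\,h}{\varepsilon^2}\right)$$
*such that, for each reward, $\|\hat Q-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$. With $h^3$ in place of $h$ in the second term, the policy $\hat\pi$ is also $\varepsilon$-optimal among policies over options in the true MDP.*

Both proofs are in Appendix A.3, which also shows that $O(\log\frac{SA}{\varepsilon(1-\gamma)})$ bits per entry suffice. Since $\delta$ enters only through $\ell$, one model serves any fixed list of polynomially many tasks.

| Model | Size | $K=S$, $\frac1{1-\gamma}\ge S$, constant $A,h,\varepsilon$ |
|---|---|---|
| Exact one-step | $S^2A$ | $S^2$ |
| Sampled one-step (Azar et al., 2013) | $SA/((1-\gamma)\varepsilon^2)$ | at least $S^2$ |
| Sampled option model (Khetarpal et al., 2021) | $SK\,\mathrm{poly}(h)/\varepsilon^2$ | $S^2$ |
| **Anchored partial model** | $S\sqrt{AKh}/\varepsilon+SAh/\varepsilon^2$ | $S^{3/2}$ |

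*Table 1:* **Model size for $\varepsilon$-accurate values.** Logarithms are omitted. No row makes an assumption on the dynamics.

### 4.3 Lower Bound

**Theorem 3** (Model Size Lower Bound). *Let $A\ge2$, $h\ge2$, $\varepsilon\le10^{-4}$, $S\ge h/\varepsilon^2$ and $K\ge Ah/\varepsilon^2$. There are a discount with $1/(1-\gamma)\le S^2/\varepsilon$, a set of $K$ options, and a family of kernels of abstract horizon at most $h$, with the following property.*

*Suppose that a randomized scheme encodes each kernel in $B$ bits. Suppose also that, for each kernel and each reward, a planner recovers from these bits an $\varepsilon$-accurate $Q^*$ or an $\varepsilon$-optimal policy over options with probability at least $0.99$. Then*
$$B=\Omega\big(\min\{S\sqrt{AKh}/\varepsilon,\ S^2A\}\big).$$

The proof is in Appendix A.4. Since $P$ can always be stored in full, this determines the optimal model size up to logarithms. For values, the bounds match throughout the range of Theorem 3. For policies, they match once $K\ge Ah^5/\varepsilon^2$.

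Neither half of the anchored model would suffice alone. Appendix A.4 shows that a model built without reference to the options needs $\Omega(S^2A)$ bits. Restricting the planner to a subset of state-option pairs can require $\Omega(SK)$ pairs. To see this, let half of the states lead to the root of a tree with $K\le S/4$ absorbing leaves, with one non-terminating option per leaf. Each pair of such a state and an option is then indispensable for some reward.

## 5 The Complexity of Affordances

So far the planner has known the policies of its options. We now ask what it takes to know only *what can be achieved*.

### 5.1 How much information do affordances contain?

Consider $K$ intents, given by known completion scores $c_k:\mathcal S\to[0,1]$. Define
$$V_k(s)=\sup\,\mathbb E_s\big[\gamma^{t}c_k(s_t)\big],$$
where the supremum is over all policies and all stopping times $t\ge0$. If $c_k$ indicates a goal, then $V_k(s)$ is the best probability of reaching it before the clock rings. Thresholding this table gives the relation between states and the intents they afford.

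**Theorem 4** (Size of the Affordance Table).

1. *For every MDP and every $\varepsilon\in(0,1)$, there is a model with $O(S\sqrt{AK\log(2SAK)}/\varepsilon)$ entries from which all $SK$ values $V_k(s)$ can be computed to within $\varepsilon$. Each entry takes $O(\log\frac{2SAK}{\varepsilon(1-\gamma)})$ bits. No policies are stored or supplied.*
2. *If $A\ge2$ and $8A\le K\le S$, then $\Omega(S\sqrt{AK})$ bits are necessary for $\varepsilon=1/20$. This holds even when every intent is a single goal state and $\gamma=1-1/(100S)$.*

The proof is in Appendix A.5. For constant $A$, the optimal goal-conditioned value function (Schaul et al., 2015) therefore has worst-case description length $\tilde\Theta(S^{3/2})$ at constant accuracy. Both this function and the kernel that generates it have order $S^2$ entries.

### 5.2 How many executions does it take to learn them?

Khetarpal et al. (2021) learn affordances by fitting a classifier to the successes and failures of pre-trained options. We model this as follows. Pairs $(s,k)$ are drawn independently from an arbitrary distribution. For each pair, an option that is optimal for intent $k$ is run from $s$, and the learner sees one success bit with mean $V_k(s)$. The learner knows nothing about $P$.

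**Corollary 2.** *With $\tilde O(S\sqrt{AK}/\varepsilon^3)$ executions, the table $V_k(s)$ can be learned to expected mean squared error $\varepsilon^2$. Under the conditions of Theorem 4(2), $\Omega(S\sqrt{AK})$ executions are necessary for expected mean squared error $10^{-3}$.*

The proof is in Appendix A.5. When $K$ is polynomially larger than $A$, an agent can thus learn what its environment affords while leaving almost all state-option pairs untried.

## 6 Related Work

Partial models go back to Talvitie and Singh (2008). Khetarpal et al. (2020, 2021, 2026) connect them to affordances and obtain guarantees relative to a given affordance set. Value equivalence (Grimm et al., 2020) and its rate-distortion version (Arumugam and Van Roy, 2022) formalize what a model must retain. We are not aware of an earlier bound on the size of an option model that holds for all MDPs, is free of the primitive horizon, and is polynomially below both $SK$ and $S^2A$.

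Planning through boundary states or landmarks has been studied by Hauskrecht et al. (1998) and Mann et al. (2015). Jinnai et al. (2019) study which options reduce planning time, and Rodriguez-Sanchez and Konidaris (2024) learn abstract models for given options. We keep the options fixed and ask how much must be stored about them.

Sampled one-step models are analyzed sharply by Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020). Our Lemma 3 is a pointwise form of the total variance argument used in that literature. Freezing one row to break a statistical dependence, as in Appendix A.3, is due to Agarwal et al. (2020).

Sparsifiers whose size is nearly independent of the mixing time are known for a single random walk (Spielman and Srivastava, 2011; Cohen et al., 2017). Our kernel must serve many policies at once. We borrow several tools:

- The split in Sec. 3.1 is a form of threshold sampling (Duffield et al., 2005).
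- Stopping walks at a random set follows Ullman and Yannakakis (1991) and Durfee et al. (2019).
- The determinant in Lemma 1 is the weight of a root set in the forest measure studied by Avena and Gaudillière (2013).
- Using a random order to control a martingale's variance follows Kyng and Sachdeva (2016).
- The decoding step of Theorem 3 is a one-way gap-Hamming argument (compare Jayram et al., 2008).

## 7 Conclusions and Limitations

Every MDP has a temporally abstract partial model whose size is essentially the geometric mean of the number of state-action pairs and the size of a full sampled option model. In the worst case, no representation is smaller by more than logarithmic factors. The same construction shows that affordances can be stored and learned at a cost polynomially below the size of the dynamics.

**Limitations & Future Work.** Theorem 2 holds with high probability for each reward, and not for all rewards simultaneously. It does not count the storage of the option policies. The saving in size matters when transitions have many possible outcomes, since a sparse MDP is already its own small model. Our construction uses the true kernel, and we do not claim that it reduces planning time. The learner in Corollary 2 is not computationally efficient. We do not know whether the $h^3$ term in Corollary 1, or the dependence on $\varepsilon$ in Sec. 5, is optimal.

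## Appendix A: Proofs

We use Freedman's inequality (1975) in the following form. Suppose that a martingale starts at zero, has increments bounded by $M$ in absolute value, and has predictable quadratic variation at most $W$. Then, with probability at least $1-2e^{-\ell}$, its absolute value never exceeds $\sqrt{2W\ell}+2M\ell/3$. For independent sums this is Bernstein's inequality.

### A.1 Lemmas

**Proof of Lemma 1.** *Part 1.* Include each state independently with probability $2m/N$. Then $Nw_{x,a}(L_0)$ is a sum of independent variables in $[0,1]$ with total mean $2m$, so it is below $m$ with probability at most $e^{-m/4}$. We have $SAe^{-m/4}\le1/4$, and Markov's inequality gives $|L_0|\le4mS/N$ with probability at least $1/2$. So the set has both properties with probability at least $1/4$.

*Part 2.* Let $\Pi$ be the transition matrix of the option's chain restricted to $\mathcal S$, and put $\theta_x=\max_a\theta_{x,a}$. For $J\subseteq\mathcal S$, let $e_J(x)$ be the probability that the chain started at $x$ reaches $(J\setminus\{x\})\cup\mathcal Z$ before returning to $x$. Let $D(J)$ be the determinant of $I-\Pi$ restricted to $\mathcal S\setminus J$, with $D(\mathcal S)=1$.

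For $x\notin J$, the $(x,x)$ entry of the inverse of this restricted matrix is $1/e_J(x)$. Cramer's rule therefore gives
$$D(J\cup\{x\})/D(J)=1/e_J(x).$$
Since $1-\gamma\le e_J(x)\le1$, it follows that $(1-\gamma)^S\le D(J)\le1$. Define
$$\Psi(J)=D(J)\prod_{x\in J}\frac{N\theta_x}{4}\le1 .$$
Start from $J=\emptyset$, and add or remove one state whenever this at least doubles $\Psi$. The process ends after at most $S\log_2\frac1{1-\gamma}$ moves. At the end,
$$e_J(x)>N\theta_x/8\quad(x\notin J),\qquad e_J(x)<N\theta_x/2\quad(x\in J).$$

For $x\in J$, let $\chi_x(y)$ be the probability that the chain started at $y$ first meets $J\cup\mathcal Z$ at $x$, counting time zero. Let $a$ attain $\theta_x$. A step from $x$ draws from $w_{x,a}$ with probability $N\theta_x$, so
$$e_J(x)\ge N\theta_x(1-w_{x,a}\chi_x).$$
Hence $w_{x,a}\chi_x\ge1/2$. Since $w_{x,a}\le1/N$, this gives $\sum_y\chi_x(y)\ge N/2$. But $\sum_{x\in J}\chi_x(y)\le1$ for every $y$, so $|J|\le2S/N$.

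Take $L_o=L_0\cup J$. Enlarging the stopping set can only reduce the number of visits, so $G(x,x)\le1/e_J(x)$ for $x\notin L_o$. Both claims follow. ∎

**Revealing the samples one at a time.** Call each of the $n=SAN$ sample positions in Definition 1 a *slot*. Slot $i$ has a state $x_i$, a law $w_i$ and a sample $Y_i$. For a fixed option it also has a weight $\theta_i$, equal to $\theta_{x,a}$ for its row.

Put the slots in a uniformly random order, independent of the samples. Let $P_j$ be the kernel in which the first $j$ slots contribute $\tau\delta_{Y_i}$ and the remaining *open* slots contribute $\tau w_i$. Thus $P_0=P$ and $P_n=\hat P$. We write $\mathbb E^j$, $\operatorname{Var}^j$ and $G_j$ for quantities under $P_j$.

Fix $g:\mathcal S\to[0,1]$. Condition on the order and apply Bernstein's inequality to the $N$ partial sums in each row. With probability at least $1-2S^2Ae^{-\ell}$, for all $j,x,a$,
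$$|(P_j-P)g(x,a)|\le\tau_{x,a}\Big(\sqrt{2N\ell\operatorname{Var}_{w_{x,a}}g}+\ell\Big).\tag{2}$$

**Lemma 2.** *Let $L_0$ be as in Lemma 1(1). With probability at least $1-2S^2Ae^{-\ell}$, we have $P_j(L_0|x,a)\ge\tau_{x,a}m/2$ for all $j,x,a$.*

*Proof.* Put $y=Nw_{x,a}(L_0)\ge m\ge32\ell$. Applying (2) to the indicator of $L_0$ gives $P_j(L_0|x,a)\ge\tau_{x,a}(y-\sqrt{2\ell y}-\ell)\ge\tau_{x,a}y/2$. ∎

Fix an option and put $\omega(x)=\sum_a\theta_{x,a}$. For a function $u$ on $\mathcal S\sqcup\mathcal Z$, let
$$u^\beta(y)=\beta_o(y)u(\bar y)+(1-\beta_o(y))u(y).$$
Let $\sigma_i^2(u)$ be the variance of $u(X_1)$ given that the step draws its next state from $w_i$. The law of total variance gives
$$\operatorname{Var}_{w_i}u^\beta\le\sigma_i^2(u),\qquad\sum_{\substack{i\text{ open in }P_j\\x_i=x}}\theta_i\sigma_i^2(u)\le\operatorname{Var}^j_xu(X_1).\tag{3}$$

For $\lambda\in(0,1]$ define
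$$\psi_\pm(v)=v\pm\lambda v(1-v).$$
These maps are increasing and $2$-Lipschitz on $[0,1]$, fix $0$ and $1$, and are within $\lambda/4$ of the identity. Every random variable $Z\in[0,1]$ satisfies
$$\mathbb E\psi_\pm(Z)=\psi_\pm(\mathbb EZ)\mp\lambda\operatorname{Var}Z.\tag{4}$$
The variance term in (4) absorbs the leading sampling error.

**Lemma 3.** *Fix an option, a value of $\lambda$, and $u:\mathcal S\sqcup\mathcal Z\to[0,1]$. With probability at least $1-4S^2Ae^{-\ell}$, for all $j$ and $x$,*
$$\mathbb E^j_x\psi_+(u(X_1))\le\psi_+(\mathbb E_xu(X_1))+3\ell\,\omega(x)/\lambda,$$
$$\mathbb E^j_x\psi_-(u(X_1))\ge\psi_-(\mathbb E_xu(X_1))-3\ell\,\omega(x)/\lambda .$$

*Proof.* Write $\sigma_a^2$ for $\sigma_i^2(u)$ when $i$ is a slot of $(x,a)$. The function $g=(\psi_\pm\circ u)^\beta$ has variance at most $4\sigma_a^2$ under $w_{x,a}$. By (2), replacing $P$ with $P_j$ changes $\mathbb E_x\psi_\pm(u(X_1))$ by at most
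$$\sum_a\theta_{x,a}\Big(\sqrt{8N\ell\sigma_a^2}+\ell\Big)\le\sum_a\theta_{x,a}\Big(\lambda N\sigma_a^2+\frac{3\ell}\lambda\Big)\le\lambda\operatorname{Var}_xu(X_1)+\frac{3\ell\,\omega(x)}\lambda .$$
The last step is (3) with $j=0$. Now apply (4). ∎

### A.2 Proof of Theorem 1

Let $U=\mathcal S\setminus L_o$ and $\partial=L_o\cup\mathcal Z$. The claim is trivial for $s\in L_o$.

*Step 1: the intermediate kernels remain well behaved.* Call $j$ *regular* if, for all $s\in U$ and all slots $i$ with $x_i\in U$,
$$\sum_{x\in U}G_j(s,x)\,\omega(x)\le\frac1{16},\qquad\theta_i\,G_j(x_i,x_i)\le\frac{24}N.\tag{5}$$
We show that, with high probability, every $j$ is regular.

By Lemma 2, a step from $x$ under $P_j$ enters $\partial$ with probability at least $16\ell\,\omega(x)$. The stopped chain enters $\partial$ only once, which gives the first inequality.

For the second, fix $x\in U$. Let $u(y)$ be the probability under $P$ of reaching $\partial$ from $y$ before visiting $x$, so $u(x)=0$ and $u=1$ on $\partial$. Let $R$ be the first positive time in $\partial\cup\{x\}$. Let $p_j=1/G_j(x,x)$, which is the probability under $P_j$ that $X_R\in\partial$ when $X_0=x$.

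We have $\mathbb E_xu(X_1)=p_0$, and $\mathbb E_yu(X_1)=u(y)$ for $y\in U\setminus\{x\}$. Apply Lemma 3 to $u$ with $\lambda=1/2$, and sum its second inequality along the excursion:
$$p_j=\mathbb E^j_x\psi_-(u(X_R))\ge\frac{p_0}2-6\ell\;\mathbb E^j_x\sum_{t<R}\omega(X_t).$$
The entrance bound above also gives $p_j\ge16\ell\,\mathbb E^j_x\sum_{t<R}\omega(X_t)$. Hence $p_j\ge p_0/2-3p_j/8$, and so $p_j\ge p_0/3$. Lemma 1(2) now gives the second inequality in (5).

*Step 2: the effect of one sample.* Fix $s\in U$, a function $g:\partial\to[0,1]$ and a number $v>0$. Put $u_j(y)=\mathbb E^j_yg(X_T)$. Let $\iota$ be the first $j$ that is not regular or has $\operatorname{Var}^j_sg(X_T)>v$, with $\iota=n$ if there is none. This is a stopping time for the filtration $\mathcal F_j$ generated by the first $j$ slots and their samples.

Let $j<\iota$, and let the next slot be $i$, with state $x$. If $x\notin U$, then $u_{j+1}=u_j$, and we set $\xi=0$ below. Otherwise, revealing $Y_i$ changes $\mathbb E^j_x\varphi(X_1)$, for any function $\varphi$, by
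$$\mathcal D\varphi=\theta_i\big(\varphi^\beta(Y_i)-w_i\varphi^\beta\big).$$
Extend $G_j(\cdot,x)$ by zero on $\partial$, and put $\kappa=\mathcal DG_j(\cdot,x)$. The resolvent identity gives
$$u_{j+1}(s)-u_j(s)=G_{j+1}(s,x)\,\mathcal Du_j,\qquad G_{j+1}(s,x)=G_j(s,x)+\kappa\,G_{j+1}(s,x).$$
Consequently,
$$u_{j+1}(s)-u_j(s)=\frac{\xi}{1-\kappa},\qquad\text{where }\xi=G_j(s,x)\,\mathcal Du_j .$$
Since $0\le G_j(\cdot,x)\le G_j(x,x)$, (5) shows that $|\kappa|$ and $|\xi|$ are at most $24/N\le1/2$. The increment is therefore at most $2|\xi|$ in absolute value, and differs from $\xi$ by at most $48|\xi|/N$. Also $\mathbb E[\xi|\mathcal F_j]=0$.

*Step 3: summing the effects.* Under $P_j$, the process $u_j(X_t)$ stopped at $T$ is a bounded martingale. Thus
$$\sum_{x\in U}G_j(s,x)\operatorname{Var}^j_xu_j(X_1)=\operatorname{Var}^j_sg(X_T)\le v.$$
Summing over open slots with $x_i\in U$, (3) and (5) give
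$$\sum_iG_j(s,x_i)\,\theta_i\,\sigma_i^2(u_j)\le v,\qquad\sum_iG_j(s,x_i)\,\theta_i\le N/16 .$$
The next slot is uniform among the $n-j$ open slots. Using $G_j(s,x_i)\theta_i\le24/N$ for the first bound below, and Cauchy–Schwarz for the second, we obtain
$$\mathbb E[\xi^2|\mathcal F_j]\le\frac{24v}{N(n-j)},\qquad\mathbb E\big[|\xi|\,\big|\,\mathcal F_j\big]\le\frac{\sqrt{Nv}}{4(n-j)} .$$

We have $\sum_{j<n}1/(n-j)\le1+\log n\le\ell$. So the conditional means of the increments sum to at most $12\ell\sqrt{v/N}$ in absolute value. The centered increments are bounded by $96/N$, and their predictable quadratic variation is at most $96v\ell/N$. By Freedman's inequality, with probability at least $1-2e^{-\ell}$, all $j\le\iota$ satisfy
$$|u_j(s)-u_0(s)|\le26\,\ell\sqrt{v/N}+64\,\ell/N\le\Delta\sqrt v+\Delta^2.\tag{6}$$

*Step 4: removing the stopping time.* Let $\sigma^2=\operatorname{Var}_sF(X_T)$ and $v=2\sigma^2+3\Delta^2$. Work on the event that every $j$ is regular. First apply (6) to $g=(F-\mathbb E_sF(X_T))^2$. For $j\le\iota$,
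$$\operatorname{Var}^j_sg(X_T)\le\mathbb E^j_sg(X_T)\le\sigma^2+\Delta\sqrt v+\Delta^2\le v.$$
Hence $\iota=n$, and $\operatorname{Var}^j_sF(X_T)\le\mathbb E^j_sg(X_T)\le v$ for every $j$. So (6) applied to $g=F$ also holds at $j=n$. It bounds the error by $\Delta\sqrt v+\Delta^2\le2\Delta\sigma+3\Delta^2$.

We used Lemma 2 once, Lemma 3 at most $S$ times, and (6) at most $2S$ times. The failure probability is at most $10S^3Ae^{-\ell}\le\delta/(5K)$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *Let $Q$ be a $[0,1]$-valued function of state-option pairs, and let $V=\max_oQ$. Let $\mu'$ be an option model with abstract horizon at most $h'$ and optimal values $Q'$. Suppose that, for some $e\ge0$ and all $(s,o)$,*
$$\mu'_{s,o}\psi_+([V])\le\psi_+(Q(s,o))+e,\qquad\mu'_{s,o}\psi_-([V])\ge\psi_-(Q(s,o))-e.\tag{7}$$
*Then $\|Q'-Q\|_\infty\le\lambda/4+h'e$. Moreover, if $Q(s,\pi(s))\ge V(s)-g$ for all $s$, then the value of $\pi$ under $\mu'$ is at least $V-\lambda/4-h'(e+2g)$.*

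*Proof.* Put $W_+=\psi_+(V)+h'e$. We have $r\le\psi_+(r)$, and termination outcomes have mass at most $1-1/h'$. Hence
$$\mu'_{s,o}[W_+]\le\psi_+(Q(s,o))+h'e\le W_+(s).$$
So $W_+$ dominates the optimal value under $\mu'$, and $Q'\le\psi_+(Q)+h'e$.

Put $W_-=\psi_-(V)-h'(e+2g)$. In the same way,
$$\mu'_{s,o}[W_-]\ge\psi_-(Q(s,o))-e-(h'-1)(e+2g).$$
For $o=\pi(s)$ the right side is at least $W_-(s)$, so the value of $\pi$ is at least $W_-$. Taking $\pi$ greedy and $g=0$ gives $Q'\ge\psi_-(Q)-h'e$. ∎

**Proof of Theorem 2.** Let $\check\mu$ be the model of Definition 2 with the true kernel $P$ in place of $\hat P$. Let $\check Q$ and $\check V$ be its optimal values. We compare both $\mu$ and $\hat\mu$ with it. For a function $g$ on $\mathcal Z$, let $F_g$ extend $g$ to the anchors of an option $o$ by $F_g(x)=\nu_{x,o}g$. Then
$$\check\mu_{s,o}g=\mathbb E_sF_g(X_T),\qquad\hat\mu_{s,o}g=\hat{\mathbb E}_sF_g(X_T).$$

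Since $b\ge32h\ell$, a Chernoff bound shows that each $\nu_{x,o}$ gives $\mathcal S\times\mathcal A$ at least half of its true mass, except with probability $e^{-\ell}$. On this event $\check\mu$ has abstract horizon at most $2h$.

*Comparing $\mu$ with $\check\mu$.* Fix an anchor pair $(x,o)$. Let $f:\mathcal Z\to[0,1]$ be independent of $\nu_{x,o}$, with variance $\sigma^2$ under $\mu_{x,o}$. Except with probability $2e^{-\ell}$,
$$|\nu_{x,o}f-\mu_{x,o}f|\le\sigma\sqrt{2\ell/b}+\ell/b.$$
By (4) and the Lipschitz bound, this implies
$$\mu_{x,o}\psi_+(f)\le\psi_+(\nu_{x,o}f)+\frac{4\ell}{\lambda b},\qquad\mu_{x,o}\psi_-(f)\ge\psi_-(\nu_{x,o}f)-\frac{4\ell}{\lambda b}.\tag{8}$$

We need (8) for $f=[\check V]$, which depends on $\nu_{x,o}$. For $q\in[0,1]$, run value iteration from zero in $\check\mu$, with the backup at the anchor pair $(x,o)$ replaced by the constant $q$. The limit $V^q$ is independent of $\nu_{x,o}$. It is $1$-Lipschitz in $q$, by induction on the iterates. When $q=\nu_{x,o}[\check V]$, the function $\check V$ is a fixed point of the modified operator. That operator is a contraction on our event, so $V^q=\check V$.

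Apply (8) to $[V^q]$ for $q\in\{0,1/b,\dots,1\}$. Passing to the nearest grid point shows that (8) holds for $f=[\check V]$ with error $e=8\ell/(\lambda b)$. For any $s$, the Markov property at time $T$ and Jensen's inequality now give
$$\mu_{s,o}\psi_+(f)\le\mathbb E_s\psi_+(F_f(X_T))+e\le\psi_+(\check Q(s,o))+e.$$
The bound for $\psi_-$ is symmetric. Apply Lemma 4 with $h'=h$ and $\lambda=2\varepsilon_1$. For every policy $\pi$ that is greedy for $\check Q$ up to $g$, we get
$$\|Q^*-\check Q\|_\infty\le\varepsilon_1,\qquad V^\pi\ge\check V-\varepsilon_1-2hg.\tag{9}$$

*Comparing $\hat\mu$ with $\check\mu$.* Condition on all the $\nu_{x,o}$, which are independent of $\hat P$. The variance of $F_g(X_T)$ is at most the variance of $g$ under $\check\mu_{s,o}$. So Theorem 1 gives, for each fixed $g:\mathcal Z\to[0,1]$,
$$|\hat\mu_{s,o}g-\check\mu_{s,o}g|\le2\Delta\sqrt{\operatorname{Var}_{\check\mu_{s,o}}g}+3\Delta^2.\tag{10}$$

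First let $g$ be the indicator of $\mathcal S\times\mathcal A$, and put $p=\check\mu_{s,o}g\ge1/(2h)$. The assumption $\varepsilon_2\le1/2$ gives $\Delta\le\sqrt p/6$, so (10) yields $\hat\mu_{s,o}g\ge p/2$. Thus $\hat\mu$ has abstract horizon at most $4h$.

Next let $g=\psi_\pm([\check V])$, now with $\lambda=2\varepsilon_2$. If $\sigma^2$ is the variance of $[\check V]$ under $\check\mu_{s,o}$, the right side of (10) is at most $4\Delta\sigma+3\Delta^2\le\lambda\sigma^2+7\Delta^2/\lambda$. By (4), condition (7) holds for $\mu'=\hat\mu$ with $e=7\Delta^2/\lambda$. Lemma 4 with $h'=4h$ gives $\|\hat Q-\check Q\|_\infty\le\varepsilon_2$.

It follows that $\hat\pi$ is greedy for $\check Q$ up to $2\varepsilon_2$, and (9) gives both claims. The failure probability is at most $SK(2b+3)e^{-\ell}+3K\cdot\delta/(5K)\le\delta$. ∎

**Proof of Corollary 1.** For a large absolute constant $C$, take
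$$b=\lceil128h\ell/\varepsilon^2\rceil,\qquad N=\Big\lceil\max\big\{\sqrt{\ell Kb/A},\ C\ell^2h/\varepsilon^2\big\}\Big\rceil .$$
For the policy guarantee, use $h^3$ in the last expression. If $N>S$, store $P$ itself. Otherwise combine Theorem 2 with (1).

For the bit count, round each row of $\hat P$ to within $\eta$ in total variation. The model takes at most $1/(1-\gamma)$ primitive steps in expectation before the clock rings, so $\hat Q$ changes by at most $\eta/(1-\gamma)$. This only adds to $\varepsilon_2$ in the last paragraph of the preceding proof. Since $h\le1/(1-\gamma)$, a small multiple of $\varepsilon(1-\gamma)^2$ suffices for $\eta$. ∎

### A.4 Proof of Theorem 3

Let $d$ be the largest odd integer at most $(10^{-4}/\varepsilon)^2$, and let $k=\lfloor h\rfloor-1$. Let $t$ be the largest integer with $7dkt\le S$ and $Adkt^2\le K$. The hypotheses give $t\ge1$. In this subsection put $n=dkt$, so that
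$$n=\Omega\big(\min\{S,\sqrt{Kh/A}/\varepsilon\}\big).$$
Set $1-\gamma=\varepsilon/(4n^2)$ and $\eta=kt(1-\gamma)/\gamma$.

*The kernels.* There are $\lfloor S/(7n)\rfloor$ disjoint clusters, and all other states are absorbing. A cluster contains an entry, an absorbing safe state, a directed ring of $n$ states, $n$ pairs of leaves $y_l^\pm$, and an absorbing twin for each leaf. The pairs are divided into $t$ *groups*. Each group is divided into $k$ *blocks* of $d$ pairs.

Action $0$ advances along the ring, and sends the entry and each leaf to the first ring state. Any other action sends the entry to the safe state and each leaf to its twin. A *row* is a ring state together with a nonzero action. Row $i$ has a hidden vector $\alpha_i\in\{\pm1\}^n$. It stays in place with probability $1-\eta$, and moves to $y_l^{\alpha_{i,l}}$ with probability $\eta/n$ for each $l$. Over all clusters there are $D=\Omega(SAn)$ hidden signs, which we draw uniformly.

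*The options.* Options act identically in all clusters. Option $(i,j)$ plays row $i$ at its ring state and action $0$ elsewhere. It terminates exactly on arrival at a leaf of group $j$. One more option, *quit*, always plays action $1$ and never terminates. This makes $n(A-1)t+1\le K$ options, and we pad with copies.

On each play of a row, moving into a given block has probability $\gamma\eta/(kt)=1-\gamma$, which equals the probability that the clock rings. An option therefore terminates before the clock rings with probability at most $k/(k+1)$. So the abstract horizon is at most $h$.

*The rewards.* Choose a cluster, a row $i$, a block and a vector $z\in\{\pm1\}^d$ indexed by that block. Call the leaves $y_l^{z_l}$ of the block *targets*. In this cluster, give reward $1/2$ to row $i$, reward $1$ to the twins of the targets, and reward $2/3$ to the safe state. All other rewards are zero. Let $\alpha$ be the restriction of $\alpha_i$ to the block, and put
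$$\phi=\frac12+\frac{\langle\alpha,z\rangle}{2d},\qquad v=\frac{1/2+\phi}{1+\phi}\ge\frac12 .$$

No policy earns more than $v$ from the ring. To see this, consider the function equal to $1$ on the targets and their twins, $0$ on the other twins, and $v$ on the ring and the other leaves. It is a Bellman supersolution on these states. For row $i$ this follows from $(1/2-v)+\phi(1-v)=0$. For any other row it follows from $-v+(1-v)\le0$. The remaining actions are immediate.

Conversely, let $j$ be the group of the block. Consider the policy that quits at targets and chooses $(i,j)$ elsewhere. It would earn exactly $v$ from the entry if the clock could ring only at row $i$ and at twins. In that modified process it arrives at row $i$ at most $kt+1$ times in expectation, so it takes at most $n(kt+1)+1\le4n^2$ other steps in expectation. Its true value is therefore at least $v-\varepsilon$.

Quitting at the entry earns between $2/3-\varepsilon$ and $2/3$. So if $|v-2/3|>3\varepsilon$, the optimal values of entering and of quitting differ by more than $2\varepsilon$, with the sign of $v-2/3$. An $\varepsilon$-accurate $Q^*$ reveals this sign. So does the more likely of the two choices under an $\varepsilon$-optimal policy.

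*Decoding.* We have $v=2/3$ at $\phi=1/2$, and $dv/d\phi\ge1/8$. Thus $v-2/3$ has the sign of $\langle\alpha,z\rangle$, and its magnitude exceeds $3\varepsilon$ whenever $|\langle\alpha,z\rangle|\ge\sqrt d/100$. For uniform $z$, the inner product is odd and takes each value with probability at most $1/\sqrt d$. So this condition fails with probability at most $1/50$.

Running the planner for every $z$ therefore yields a function $\Phi(z)\in\{\pm1\}$. In expectation, it disagrees with $\operatorname{sign}\langle\alpha,z\rangle$ on at most a $0.03$ fraction of inputs.

By symmetry, $\mathbb E_z[z_l\operatorname{sign}\langle\alpha,z\rangle]=\alpha_l\,\mathbb E|z_1+\dots+z_d|/d$. By Khintchine's inequality, this has magnitude at least $1/\sqrt{2d}$. Guess $\alpha_l$ as the sign of $\mathbb E_z[z_l\Phi(z)]$. Bessel's inequality bounds the number of wrong guesses by
$$2d\;\mathbb E_z\big(\Phi(z)-\operatorname{sign}\langle\alpha,z\rangle\big)^2,$$
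whose expectation is at most $0.24\,d$.

Doing this for every cluster, row and block recovers the $D$ independent signs with average error at most $0.24$. Fano's inequality gives $B\ge(1-H_2(0.24))D=\Omega(SAn)$, where $H_2$ is binary entropy. This is the claimed bound.

Finally, each reward above needs only the two options $(i,j)$ and quit. If the encoding is chosen before the options are specified, the constraint $Adkt^2\le K$ can be dropped. Then $n=\Omega(S)$ and $B=\Omega(S^2A)$. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4(1).** Take $\delta=1/2$, $m=32\ell/\varepsilon^2$ and $N=\lceil\sqrt{mK/A}\,\rceil$. If $N<2m$, store the whole table. If $N\ge2m$ and $N>S$, store $P$. Otherwise store $\hat P$ and the values of every $V_k$ on the set $L_0$ of Lemma 1(1). In each case the size is $O(S\sqrt{mAK})$. It remains to analyze the last case.

Fix $k$ and write $V=V_k$, so that $V=\max\{c_k,\max_a\gamma PV(\cdot,a)\}$. Let $\hat V$ be the fixed point of the monotone $\gamma$-contraction
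$$(\mathcal TW)(x)=\begin{cases}V(x),&x\in L_0,\\ \max\{c_k(x),\ \max_a\gamma\hat PW(x,a)\},&x\notin L_0.\end{cases}$$
Put $\lambda=\sqrt{24\ell/m}$, $c=6\ell/(\lambda m)$ and $W_\pm=\psi_\pm(V)\pm c\,\mathbf 1_{\mathcal S\setminus L_0}$.

Apply Lemma 3 to the option that plays $a$ once and terminates, with $u(\bar y)=V(y)$ and $u=0$ elsewhere. Together with Lemma 2, this gives
$$\gamma\hat PW_+(x,a)\le\psi_+(\gamma PV(x,a))+\frac{3\ell\gamma\tau_{x,a}}\lambda+c\gamma\Big(1-\frac{m\tau_{x,a}}2\Big)\le\psi_+(\gamma PV(x,a))+c.$$
Symmetrically, $\gamma\hat PW_-(x,a)\ge\psi_-(\gamma PV(x,a))-c$. These bounds hold for all $k,x,a$ except with probability $6S^2A^2Ke^{-\ell}<1$. Fix a kernel $\hat P$ for which they hold.

The first bound, with $c_k\le V\le\psi_+(V)$, gives $\mathcal TW_+\le W_+$. The second gives $\mathcal TW_-\ge W_-$: at $x\notin L_0$, either $V(x)=c_k(x)$, or some action has $\gamma PV(x,a)=V(x)$. Hence $W_-\le\hat V\le W_+$, and
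$$\|\hat V-V\|_\infty\le\lambda/4+c=\sqrt{6\ell/m}\le\varepsilon/2 .$$

Round the stored values down to multiples of $\varepsilon/4$, and the stored probabilities down to multiples of $\varepsilon(1-\gamma)/(4S)$. Each of these two changes moves the fixed point by at most $\varepsilon/4$. ∎

**Proof of Theorem 4(2).** Put $t=\lfloor\sqrt{K/(8A)}\rfloor$ and $R=t(A-1)$. The MDP has a shared part containing:

- an absorbing failure state;
- absorbing goals $g_{ij}$, for $i\le R$ and $j\le t$;
- for each $i$, a corridor $C_i$ from which exactly the goals $g_{i1},\dots,g_{it}$ can be reached;
- for each $j$, a corridor $C'_j$ from which exactly the goals $g_{1j},\dots,g_{Rj}$ can be reached.

A corridor is a directed cycle with one state per goal. Action $0$ advances, and the other actions enter that state's goal. The shared part has $3Rt+1\le S/2$ states and at most $K$ goals. We pad the list of intents with copies.

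Add $\lfloor S/(4t)\rfloor$ clusters, each with a ring of $t$ states and $t$ leaves. Any remaining states are absorbing. Action $0$ advances along the ring and returns each leaf to the first ring state. The other actions send leaf $j$ into $C'_j$.

The nonzero actions on a ring form $R$ rows, and row $i$ has hidden bits $\alpha_{i1},\dots,\alpha_{it}$. With probability $1/(t+2)$ each, this row moves into $C_i$, to the failure state, and to every leaf $j$ with $\alpha_{ij}=1$. Otherwise it stays in place. Over all clusters there are $D=\Omega(S\sqrt{AK})$ hidden bits.

Start at the first ring state of a cluster, with goal $g_{ij}$.

If $\alpha_{ij}=1$, play row $i$ repeatedly, returning to it from every leaf other than $j$. From $C_i$ or leaf $j$, proceed to the goal. This succeeds with probability $2/3$ and is absorbed within $S$ steps in expectation. So the value is at least $2/3-1/100>0.65$.

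If $\alpha_{ij}=0$, consider the function equal to $1$ on $g_{ij}$, $C_i$, $C'_j$ and leaf $j$, equal to $1/2$ on the rest of the cluster, and equal to $0$ on the rest of the shared part. No action increases it in expectation. So the value is at most $1/2$.

A table accurate to $1/20$ therefore determines all $D$ bits. ∎

**Proof of Corollary 2.** We use the following standard fact (Györfi et al., 2002, Theorem 7.1). Let $\mathcal H$ be a finite class of $[0,1]$-valued functions, and let the labels lie in $[0,1]$. Least squares over $\mathcal H$ with $M$ samples has expected mean squared error at most twice the best error in $\mathcal H$, plus $O((1+\log|\mathcal H|)/M)$.

Let $\mathcal H$ consist of all tables decoded from the bit strings of Theorem 4(1) at accuracy $\varepsilon/2$. This class does not depend on $P$. It contains a table within $\varepsilon/2$ of the truth, and $\log|\mathcal H|=\tilde O(S\sqrt{AK}/\varepsilon)$. The upper bound follows.

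For the lower bound, draw the $D$ hidden bits of the preceding proof uniformly, and draw pairs uniformly from the $D$ corresponding start-goal pairs. Threshold the learned table at $0.575$. Expected mean squared error $10^{-3}$ then recovers the bits with average error at most $10^{-3}/0.075^2<0.18$. Each execution reveals at most one bit of information, so Fano's inequality gives $M\ge(1-H_2(0.18))D=\Omega(S\sqrt{AK})$. ∎
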